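\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\va}{\bar a}
\newcommand{\vb}{\bar b}
\newcommand{\vc}{\bar c}
\newcommand{\vf}{\bar f}
\newcommand{\vg}{\bar g}
\newcommand{\vr}{\bar r}
\newcommand{\vs}{\bar s}
\newcommand{\vu}{\bar u}
\newcommand{\vy}{\bar y}
\newcommand{\vz}{\bar z}
\newcommand{\num}{\mathrm{num}}
\newcommand{\sgn}{\mathrm{sign}}

\begin{document}

\title{Reducing exponentially long numbers to short ones}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Succinct subset-sum, in which circuits describe exponentially many numbers of exponential length, is NEXP-complete. We determine how much of this hardness is due to the length of the numbers alone. When there are only polynomially many numbers, each given by a circuit for its bits, subset-sum is complete for $\Theta_2^p=\mathrm{P}^{\mathrm{NP}[\log]}$, whereas knapsack, bin packing and the travelling salesman problem are complete for $\Delta_2^p=\mathrm{P}^{\mathrm{NP}}$.

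The second upper bound comes from an algorithm that replaces $k$ integers by short ones and keeps the sign of every integer combination whose coefficients have $\ell_1$-norm at most $N$. With an NP oracle it handles numbers given by circuits and outputs $O(k\log(kN))$ bits per number. On numbers written in binary it runs in deterministic polynomial time without an oracle, and outputs $O(k^2\log\log k/\log k+k\log N)$ bits per number. This improves the bound $O(k^3+k^2\log N)$ of Frank and Tardos, and gives deterministic kernels of $o(k^3)$ bits for subset-sum and knapsack with $k$ items.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Many NP-complete problems become NEXP-complete when their inputs are described by circuits~\cite{GW83,PY86}. Chen, Huang, Lu and Tan~\cite{CHLT22} gave explicit reductions from such problems to dependency quantified boolean formulas (DQBF), and later work has studied how the complexity drops when the formulas are restricted~\cite{FT23,CFJST25}.

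One problem in~\cite{CHLT22} is succinct in two rather different ways. An instance of {\em succinct subset-sum} has $2^m$ numbers with $2^n$ bits each, and the certificate used there records a carry for every bit of every number. This raises the question of what the long numbers contribute by themselves. How hard is the problem when the numbers remain exponentially long, but there are only polynomially many of them? We call this problem {\em long subset-sum}.

Guessing the subset and checking all bit positions puts it in $\Sigma_2^p$. One might expect completeness. The textbook reduction from SAT turns variables into numbers and clauses into digits, and SAT with polynomially many variables and a succinct list of clauses is $\Sigma_2^p$-complete.

In this paper we show that the problem lies lower, and that the answer changes when equations are replaced by inequalities.
\begin{itemize}
\item Long subset-sum is $\Theta_2^p$-complete. An instance with $k$ numbers can be decided with $O(\log k)$ calls to a SAT solver (Theorem~\ref{thm:exact} and Remark~\ref{rem:calls}).
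\item The long versions of knapsack, bin packing and the travelling salesman problem are $\Delta_2^p$-complete (Theorem~\ref{thm:linear}).
\end{itemize}
The upper bounds are the substance of both results, and they are general. The first holds for every NP problem whose verifier uses the numbers only to test integer linear equations. The second allows linear inequalities as well.

For the second bound we replace the long numbers by short ones that answer all such tests in the same way. For numbers written in binary this is the purpose of a well known theorem of Frank and Tardos~\cite{FT87}. Given $\vs\in\QQ^k$ and an integer $N$, it finds in polynomial time a vector $\vs'\in\ZZ^k$ with
\[
\|\vs'\|_\infty\ \le\ 2^{4k^3}(N+1)^{k(k+2)}
\]
such that $\vz\cdot\vs$ and $\vz\cdot\vs'$ have the same sign for all $\vz\in\ZZ^k$ with $\|\vz\|_1\le N$. Vectors with $O(k\log(kN))$ bits per entry are known to exist~\cite{EHKKLO23}, but we are not aware of a better polynomial time bound than the one above.

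Our algorithm (Theorem~\ref{thm:reduce}) achieves
\[
\|\vs'\|_\infty\ \le\ \big(108\,\gamma N\sqrt k\big)^{4k},
\]
where $\gamma$ is the factor within which it can approximate shortest lattice vectors. Already with the LLL algorithm~\cite{LLL82}, this saves a factor of order $k$ in the number of bits. Consequently, the kernels of $O(k^4)$ bits that the Frank--Tardos theorem yields for subset-sum and knapsack~\cite{EKMR17} shrink to $O(k^3)$ bits, and to $o(k^3)$ bits with block reduction. These kernels are deterministic. For subset-sum a smaller randomized compression is known~\cite{HN10}.

The idea behind both upper bounds is that few bit positions matter, and that an NP oracle can find them. For equations, each position gives an approximate congruence, and a pigeonhole argument bounds the length of a chain of such congruences in which each one excludes something new. The same pigeonhole count appears in~\cite{ES06}, chains of constraints are studied in~\cite{BCK20}, and the passage to $\Theta_2^p$ is the census technique~\cite{Hem89}.

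For inequalities, we read the numbers from the most significant bit and maintain a lattice that contains all the tests whose outcome is still open. Feeding bits gradually into a lattice, discarding dimensions and measuring progress by a determinant are ideas from polynomial factorization, due to Belabas~\cite{Bel04} and to van Hoeij and Novocin~\cite{vHN12}; see also~\cite{HJLS89}. They are used there to find short vectors. What we add is a second vector, updated along with the lattice, that records the signs of all the discarded tests and does not grow with the length of the stretches that are skipped. Finding the end of such a stretch from short windows of bits is in the spirit of~\cite{GHR92}.

Sect.~\ref{sec:prelim} contains the definitions and the results that we quote. Sect.~\ref{sec:exact} treats equations. Sect.~\ref{sec:reduce} presents the reduction to short numbers, and Sect.~\ref{sec:concrete} applies it to concrete problems.

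\section{Preliminaries}
\label{sec:prelim}

We write $\Sigma$ for $\{0,1\}$ and $\num(\va)$ for the number with binary representation $\va\in\Sigma^*$. Logarithms are binary, and $\|\cdot\|$ is the Euclidean norm. The sign of a number is $-1$, $0$ or $1$. The class $\Delta_2^p$ is polynomial time with an NP oracle, and $\Theta_2^p$ is its restriction to logarithmically many queries. Hardness is under polynomial time many-one reductions.

A circuit $C$ with $n$ input gates represents the {\em long number} $\sum_{\va\in\Sigma^n}C(\va)2^{\num(\va)}$. Throughout, $\vs=(s_1,\ldots,s_k)$ is a vector of natural numbers below $2^B$, so $B=2^n$ for long numbers. Bits at positions outside $0,\ldots,B-1$ are zero.

\begin{definition}
\label{def:linear}
A {\em linear problem} has instances $(w,\vs)$, where $w\in\Sigma^*$, $\vs\in\NN^k$ and $k\le|w|$. It is decided by a non-deterministic algorithm $\cM$, clocked by a polynomial in $|w|$, that accesses $\vs$ only as follows: it writes a vector $\vz\in\ZZ^k$ in binary and is told $\sgn(\vz\cdot\vs)$. The problem is {\em exact} if $\cM$ is only told whether $\vz\cdot\vs=0$. In the {\em long version} of the problem, the input is $w$ together with one circuit for each $s_i$.
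\end{definition}

Targets and capacities count as entries of $\vs$. Subset-sum, partition and exact-weight Hamiltonian cycle are exact problems. Knapsack, bin packing and the travelling salesman problem (TSP) are linear problems. Up to padding, long subset-sum is the succinct subset-sum of~\cite{CHLT22} with indices of logarithmic length.

For an integer $N\ge1$, a {\em test} is a vector $\vz\in\ZZ^k$ with $\|\vz\|_1\le N$. Two vectors $\vs$ and $\vs'$ are {\em $N$-equivalent} if $\sgn(\vz\cdot\vs)=\sgn(\vz\cdot\vs')$ for every test $\vz$. From $w$ we can compute an $N$ with polynomially many bits such that every vector that $\cM$ can write is a test.

\paragraph*{Two complete problems}
Deciding whether an odd number of given 3-CNF formulas are satisfiable is $\Theta_2^p$-complete~\cite{Wag87,BH91}. Deciding whether a formula is satisfiable and its lexicographically largest satisfying assignment ends in $1$ is $\Delta_2^p$-complete~\cite{Kre88}.

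\paragraph*{Lattices}
For a lattice $\Lambda$, let $\det\Lambda$ be its covolume in its span, and let $\lambda(\Lambda)$ be the least length of a non-zero vector. The zero lattice has $\det=1$ and $\lambda=\infty$. The dual $\Lambda^*$ consists of the vectors in the span of $\Lambda$ whose inner products with all of $\Lambda$ are integers. We use Minkowski's theorem and a standard duality formula; see, e.g.,~\cite{Mar03}.
\begin{itemize}
\item[(L1)] If $\Lambda$ has rank $h\ge1$, then $\det\Lambda\ge(\lambda(\Lambda)/\sqrt h)^h$.
\item[(L2)] If the subspace $U$ is spanned by vectors of $\Lambda$, then $\Lambda^*\cap U^\perp$ has rank $\mathrm{rank}\,\Lambda-\dim U$, and
\[
\det(\Lambda\cap U)=\det\Lambda\cdot\det(\Lambda^*\cap U^\perp).
\]
\end{itemize}
A {\em $\gamma$-SVP routine} takes a basis of a non-zero rational lattice $\Lambda$ of rank at most $k$, and returns a non-zero vector of $\Lambda$ of length at most $\gamma\lambda(\Lambda)$. There are deterministic polynomial time routines with $\gamma=2^{k/2}$~\cite{LLL82} and with $\gamma=2^{O(k\log\log k/\log k)}$. The latter is block reduction~\cite{GN08} with blocks of size $\Theta(\log k)$, solved by~\cite{MV13}. With an NP oracle, binary search and prefix search give $\gamma=1$.

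\section{The $\Theta_2^p$-completeness of long subset-sum}
\label{sec:exact}

\begin{theorem}
\label{thm:exact}
The long version of every exact problem is in $\Theta_2^p$. Long subset-sum is $\Theta_2^p$-complete.
\end{theorem}

\subsection{Membership: Chains of positions}

We first fix some parameters. Given $\vs$ and $N$, let
\[
\ell=\lceil\log(2kN)\rceil,\qquad R=4k\ell,\qquad \eta=\frac1{8R},
\]
and let $W=\lceil\log(N/\eta)\rceil$. Since $2RN+1\le9kN\ell<2^{2\ell+2}\le2^{4\ell}$, we have
\begin{equation}
\label{eq:count}
(2RN+1)^k<2^R.
\end{equation}

In this section a {\em position} is an integer $p$ with $1\le p\le B+\ell$. For a test $\vz$, let $\delta_p(\vz)$ be the distance from $\vz\cdot\vs/2^p$ to the nearest integer. It depends only on the fractional parts of the numbers $s_i/2^p$. Let $\rho_p(\vz)$ be the same distance, computed after truncating these fractional parts to $W$ binary places. Then
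\begin{equation}
\label{eq:approx}
|\rho_p(\vz)-\delta_p(\vz)|\le N2^{-W}\le\eta.
\end{equation}
The value $\rho_p(\vz)$ depends only on bits $p-W,\ldots,p-1$ of the numbers, so it can be computed from the circuits in polynomial time.

We say that $p$ {\em accepts} $\vz$ if $\rho_p(\vz)\le\eta$, and that $p$ {\em refutes} $\vz$ if $\rho_p(\vz)\ge\frac12-\eta$. A position may do neither.

\begin{lemma}
\label{lem:local}
Let $\vz$ be a test. If $\vz\cdot\vs=0$, then every position accepts $\vz$. Otherwise some position refutes $\vz$.
\end{lemma}
\begin{proof}
In the first case $\delta_p(\vz)=0$ for all $p$. In the second case, write $\vz\cdot\vs$ as $2^{p-1}$ times an odd number. Since $|\vz\cdot\vs|<2^{B+\ell}$, this $p$ is a position, and $\delta_p(\vz)=\frac12$. Both claims now follow from~(\ref{eq:approx}).
\end{proof}

\begin{definition}
A {\em chain} of length $h\ge0$ is a sequence $(\vz_1,p_1),\ldots,(\vz_h,p_h)$ of tests and positions in which each $p_j$ refutes $\vz_j$ and accepts $\vz_{j+1},\ldots,\vz_h$.
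\end{definition}

\begin{lemma}
\label{lem:chain}
Every chain has length less than $R$. If a chain has maximum length, then a test $\vz$ satisfies $\vz\cdot\vs=0$ iff all the positions of that chain accept $\vz$.
\end{lemma}
\begin{proof}
Prefixes of chains are chains, so suppose there is a chain of length exactly $R$. The $2^R$ subset sums of $\vz_1,\ldots,\vz_R$ lie in $\{-RN,\ldots,RN\}^k$. By~(\ref{eq:count}) two of them coincide. Hence $\sum_i c_i\vz_i=0$ for some $c_i\in\{-1,0,1\}$, not all zero. Let $j$ be the least index with $c_j\ne0$. The distance to the nearest integer is subadditive and invariant under negation, so~(\ref{eq:approx}) gives
\[
\tfrac12-2\eta\ \le\ \delta_{p_j}(\vz_j)\ \le\ \sum_{i>j}\delta_{p_j}(\vz_i)\ \le\ 2\eta(R-1).
\]
Thus $\frac12\le2\eta R=\frac14$, a contradiction.

In the second statement, ``only if'' is Lemma~\ref{lem:local}. Conversely, suppose all the positions of the chain accept $\vz$ but $\vz\cdot\vs\ne0$. Some position $p$ refutes $\vz$, and appending $(\vz,p)$ gives a longer chain.
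\end{proof}

Now consider an exact problem with algorithm $\cM$. Its long version is decided by Algorithm~1.

\begin{center}
\begin{tabular}{|p{0.45\textwidth}|}
\hline
\multicolumn{1}{|c|}{\bf Algorithm~1: Deciding a long exact problem}\\
\hline\hline
{\bf Input:} $w$ and circuits for $s_1,\ldots,s_k$.\\
{\footnotesize 1:} Compute $N$ from $w$, and then $R$, $\eta$ and $W$.\\
{\footnotesize 2:} Find the maximum length $h$ of a chain by binary search in $\{0,\ldots,R-1\}$, using the NP oracle.\\
{\footnotesize 3:} Ask the oracle whether there are a chain of length $h$ and an accepting run of $\cM$ on $w$ in which a test is answered ``zero'' iff all the positions of this chain accept it. Return the answer.\\
\hline
\end{tabular}
\end{center}

A chain has polynomial size and can be verified in polynomial time, so all the queries are in NP. There are at most $\lceil\log R\rceil+1$ of them, and $R$ is polynomial in the input size. By Lemma~\ref{lem:chain}, every chain of length $h$ answers every test correctly. It therefore does not matter which chain is guessed in Step~3. This proves the membership.

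\begin{remark}
\label{rem:calls}
For subset-sum we can take $N=k$. Algorithm~1 then makes $\log k+\log\log k+O(1)$ queries, regardless of the length of the numbers.
\end{remark}

\subsection{Hardness: Reduction from the parity of satisfiable formulas}

Let $\varphi_1,\ldots,\varphi_h$ be 3-CNF formulas over disjoint sets of $n$ variables each. We write a system of equations in polynomially many 0/1 unknowns. There are unknowns $u_j,u_j',v_j$ for each formula, $x_L$ for each literal $L$, and three slack unknowns $y,y',y''$ for each clause.
\begin{itemize}
\item[(E1)] $u_j+u_j'=1$ for each $j$, and $x_L+x_{\neg L}=1$ for each variable $L$.
\item[(E2)] $u_j'+x_{L_1}+x_{L_2}+x_{L_3}+y+y'+y''=4$ for each clause $L_1\vee L_2\vee L_3$ of $\varphi_j$.
\item[(E3)] $\varphi_j(\va)\,u_j=\varphi_j(\va)$ for each $j$ and each $\va\in\Sigma^n$.
\item[(E4)] $\sum_j u_j+2\sum_j v_j=2h+1$.
\end{itemize}
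Equations (E1) and (E2) always allow $u_j=0$, and they allow $u_j=1$ iff $\varphi_j$ is satisfiable. Equations (E3) force $u_j=1$ if $\varphi_j$ is satisfiable, and are trivial otherwise. So (E1)--(E3) are solvable, and in every solution $u_j$ indicates whether $\varphi_j$ is satisfiable. Finally, (E4) can be met by a choice of the $v_j$ iff $\sum_ju_j$ is odd.

All coefficients are non-negative. In each equation their sum and the right-hand side are at most $3h+7$. Choose $F$ to be the least power of two with $2^F>3h+7$, and number the equations, listing (E3) last in lexicographic order. For each unknown, take the number whose $i$-th digit in base $2^F$ is its coefficient in equation $i$. Form the target from the right-hand sides in the same way.

No subset of these numbers produces a carry between digits, so the subsets that sum to the target are exactly the solutions of the system. Any bit of any of the numbers can be computed from its position in polynomial time, with at most one evaluation of a formula. Hence the circuits can be built in polynomial time. This finishes the proof of Theorem~\ref{thm:exact}.

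\section{The reduction to short numbers}
\label{sec:reduce}

Chains tell us whether $\vz\cdot\vs$ is zero, but not its sign. In this section we preserve the signs as well.

\begin{theorem}
\label{thm:reduce}
Let $N$ be given in binary, and let $k\ge3$.
\begin{itemize}
\item[(a)] Given circuits for $k$ long numbers, an $N$-equivalent integer vector with $O(k\log(kN))$ bits per entry can be computed in polynomial time with an NP oracle.
\item[(b)] Given a vector in $\QQ^k$ written in binary, an $N$-equivalent integer vector with
\[
O\Big(\frac{k^2\log\log k}{\log k}+k\log N\Big)
\]
bits per entry can be computed in deterministic polynomial time.
\end{itemize}
\end{theorem}

Shorter vectors can be padded with zeros. In (b) we may clear denominators and change the signs of coordinates, so in both parts we assume that $\vs\in\NN^k$ has entries below $2^B$.

\subsection{The algorithm}

For $0\le p\le B$, let $\vs^{(p)}=\lfloor\vs/2^p\rfloor$, taken coordinatewise. Then $\vs^{(B)}=0$, $\vs^{(0)}=\vs$ and
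\begin{equation}
\label{eq:column}
\vs^{(p-1)}=2\vs^{(p)}+\vc_{p-1},
\end{equation}
where $\vc_{p-1}\in\Sigma^k$ lists the bits at position $p-1$. Put $K=4k$, so that $\|\vc_{p-1}\|\le K/4$.

For a rational subspace $V\subseteq\RR^k$, let $P_V$ be the orthogonal projection onto $V$ and let $D_V=\det(V\cap\ZZ^k)^2$. If the columns of $E$ form a basis of $V\cap\ZZ^k$, then $D_V=\det(E^TE)$ and $P_V=E(E^TE)^{-1}E^T$. So $D_V$ is a positive integer and $D_VP_V$ is an integer matrix. Define the lattice
\[
\Lambda(V,p)=\big\{\,(\vz,\ \vz\cdot\vs^{(p)}/K)\ :\ \vz\in V\cap\ZZ^k\,\big\}\subseteq\QQ^{k+1}.
\]
It depends on $\vs$ only through $\vf=P_V\vs^{(p)}$. Its Gram matrix is $E^TE+(E^T\vf)(E^T\vf)^T/K^2$, and therefore
\begin{equation}
\label{eq:det}
\big(\det\Lambda(V,p)\big)^2=D_V\Big(1+\frac{\|P_V\vs^{(p)}\|^2}{K^2}\Big).
\end{equation}

The reduction is Algorithm~2. It uses a $\gamma$-SVP routine, where $\gamma\ge1$ and $\log\gamma=O(k)$.

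\begin{center}
\begin{tabular}{|p{0.45\textwidth}|}
\hline
\multicolumn{1}{|c|}{\bf Algorithm~2: Computing an $N$-equivalent vector}\\
\hline\hline
{\bf Input:} $\vs$ and $N$.\\
{\footnotesize 1:} Set $V:=\RR^k$, $p:=B$ and $\vr:=0$. Repeat Steps 2--4 while $p>0$.\\
{\footnotesize 2:} Let $q$ be the largest integer with $0\le q<p$ and $\|P_V\vs^{(q)}\|>K$, or $q=0$ if there is none. Let $\vf=P_V\vs^{(p)}$ and $\vf'=P_V\vs^{(q)}$.\\
{\footnotesize 3:} Set $\vr:=2\vr+\vf'-2\vf$ and $p:=q$.\\
{\footnotesize 4:} While $V\ne0$ and the routine, run on $\Lambda(V,p)^*$, returns a vector $\vu$ with $\|\vu\|\le1/(6N)$, set\\
\qquad $V:=\{\vz\in V:\ (\vz,\ \vz\cdot\vs^{(p)}/K)\cdot\vu=0\}$.\\
{\footnotesize 5:} Round $\vr$ coordinatewise to the nearest $\vy\in\ZZ^k$. Output\\
\qquad $\vs'=D_V\big(\vy+P_V(\vr-\vy)\big)$.\\
\hline
\end{tabular}
\end{center}

Informally, $V$ contains every test whose sign has not been settled by the bits read so far. The vector $\vr$ agrees with $\vs^{(p)}$ on $V$ and gives the correct sign to all the other tests. It is doubled only once in Step~3, however far $p$ moves.

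One execution of Steps 2--4 is a {\em round}. It is a {\em shift} if $\|\vf\|>K$ and a {\em jump} otherwise. Each update of $V$ in Step~4 is a {\em cut}. Since $\vu$ is a non-zero vector in the span of $\Lambda(V,p)$, a cut lowers $\dim V$ by one. So there are at most $k$ cuts in total.

\begin{lemma}
\label{lem:round}
In a shift, $q=p-1$ and $\|\vf'\|\ge\frac74\|\vf\|$. In a jump, $\|\vf'\|\le3K$. In every round, $\|\vf'-2\vf\|\le5K$.
\end{lemma}
\begin{proof}
In a shift, (\ref{eq:column}) gives
\[
\|P_V\vs^{(p-1)}\|\ge2\|\vf\|-K/4\ge\tfrac74\|\vf\|>K.
\]
Hence $q=p-1$ and $\|\vf'-2\vf\|\le K/4$. In a jump we have $\|P_V\vs^{(q+1)}\|\le K$, either because $q+1=p$ or by the choice of $q$. By~(\ref{eq:column}), $\|\vf'\|\le3K$, and so $\|\vf'-2\vf\|\le5K$.
\end{proof}

\subsection{Correctness}

\begin{lemma}
\label{lem:correct}
The output $\vs'$ is an integer vector that is $N$-equivalent to $\vs$.
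\end{lemma}
\begin{proof}
We show that Step~3 and every cut preserve the following two conditions. Both hold initially.
\begin{itemize}
\item[(I1)] $P_V\vr=P_V\vs^{(p)}$.
\item[(I2)] $\sgn(\vz\cdot\vs)\,(\vz\cdot\vr)\ge5KN$ for every test $\vz\notin V$.
\end{itemize}
After Step~3 the projection of $\vr$ is $2\vf+\vf'-2\vf=\vf'$, which is (I1). Since $\|\vz\|\le N$, Lemma~\ref{lem:round} shows that the left side of (I2) is then at least $10KN-5KN$.

A cut replaces $V$ by a subspace, so it preserves (I1). Let $\vz$ be a test that it removes from $V$. The inner product of $(\vz,\vz\cdot\vs^{(p)}/K)$ with the dual vector $\vu$ is a non-zero integer. Hence the former vector has length at least $6N$. As $\|\vz\|\le N$, this gives $|\vz\cdot\vs^{(p)}|\ge5KN$. The number $\vz\cdot\vs/2^p$ differs from $\vz\cdot\vs^{(p)}$ by at most $\|\vz\|_1\le N$, so the two have the same sign. By (I1) before the cut, $\vz\cdot\vr=\vz\cdot\vs^{(p)}$. Thus (I2) holds for $\vz$.

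In Step~5 we have $p=0$, so $P_V\vr=P_V\vs$ and
\[
\vs'=D_V\vy+D_VP_V(\vs-\vy)\in\ZZ^k.
\]
For $\vz\in V$ this formula gives $\vz\cdot\vs'=D_V(\vz\cdot\vs)$. For the remaining tests, observe that
\begin{equation}
\label{eq:rounding}
\|\vs'/D_V-\vr\|=\|(I-P_V)(\vy-\vr)\|\le\sqrt k/2.
\end{equation}
So $\vz\cdot\vs'/D_V$ is within $N\sqrt k/2<5KN$ of $\vz\cdot\vr$. By (I2) it has the sign of $\vz\cdot\vs$.
\end{proof}

\subsection{The length of the output}

Let $\Gamma=36\gamma N\sqrt k$. The next lemma bounds the number of rounds independently of $B$. The point is that each shift multiplies the determinant by at least $\sqrt2$, while all the cuts together divide it by at most $\Gamma^k$.

\begin{lemma}
\label{lem:rounds}
Throughout the run, $\det\Lambda(V,p)\le\Gamma^k$. The number of rounds is at most $2k\log\Gamma+k+1$.
\end{lemma}
\begin{proof}
At the start of every round,
\begin{equation}
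\label{eq:dualmin}
\lambda(\Lambda(V,p)^*)\ge\frac1{6\gamma N}.
\end{equation}
In the first round the lattice is $\ZZ^k\times\{0\}$. In later rounds, (\ref{eq:dualmin}) follows from the exit condition of Step~4.

Fix a round that starts with $(V,p)$ and moves to $q$. For $\vz\in V$, put $a=|\vz\cdot\vf|/K$ and $b=\|\vz\|$. By Lemma~\ref{lem:round},
\[
\|(\vz,\vz\cdot\vf'/K)\|^2\le b^2+(2a+5b)^2\le30(a^2+b^2).
\]
So the linear bijection $(\vz,\vz\cdot\vf/K)\mapsto(\vz,\vz\cdot\vf'/K)$, which takes $\Lambda(V,p)$ onto $\Lambda(V,q)$, has operator norm at most $6$. Its adjoint has the same norm and takes $\Lambda(V,q)^*$ bijectively onto $\Lambda(V,p)^*$. By~(\ref{eq:dualmin}),
\[
\lambda(\Lambda(V,q)^*)\ge\frac1{36\gamma N}.
\]
By (L1), every sublattice of $\Lambda(V,q)^*$ of rank $h$ has determinant at least $\Gamma^{-h}$. By (L2), every rational subspace $V'\subseteq V$ of codimension $h$ therefore satisfies
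\[
\det\Lambda(V',q)\ge\Gamma^{-h}\det\Lambda(V,q).
\]
In terms of the potential
\[
\Phi(V,p)=\Gamma^{-\dim V}\det\Lambda(V,p),
\]
this says that $\Phi(V',q)\ge\Phi(V,q)$. In particular Step~4, taken as a whole, does not decrease $\Phi$.

Taking $V'=0$ shows that $\Phi\le1$ after Step~3, so at that moment the determinant is at most $\Gamma^k$. By (L2), a single cut multiplies the determinant by the length of a generator of $\Lambda^*\cap\RR\vu$, which is at most $\|\vu\|<1$. This proves the first statement.

By~(\ref{eq:det}), Step~3 multiplies $\Phi^2$ by
\[
\frac{K^2+\|\vf'\|^2}{K^2+\|\vf\|^2}.
\]
In a shift, $\|\vf\|>K$ and $\|\vf'\|\ge\frac74\|\vf\|$, so this factor is at least $(1+\frac{49}{16})/2>2$. In a jump that is not the last round, $q>0$, so $\|\vf'\|>K\ge\|\vf\|$ and the factor exceeds $1$. Initially $\Phi=\Gamma^{-k}$. If there are $g\ge1$ shifts, then after Step~3 of the last one we have $2^{g/2}\Gamma^{-k}\le\Phi\le1$. Hence $g\le2k\log\Gamma$.

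It remains to count the jumps. Every round except the last has $\|\vf'\|>K$. If it makes no cut, the next round is a shift. So every jump, unless it is the first round, directly follows a round with a cut. There are at most $k+1$ jumps.
\end{proof}

Let $J$ be the number of rounds. By Lemma~\ref{lem:round}, $\|\vr\|\le5K(2^J-1)$ at all times. By~(\ref{eq:det}) and Lemma~\ref{lem:rounds}, $D_V\le\Gamma^{2k}$ and $2^J\le2^{k+1}\Gamma^{2k}$. With~(\ref{eq:rounding}) we obtain
\begin{equation}
\label{eq:size}
\|\vs'\|\ \le\ 40k\,2^k\,\Gamma^{4k}\ \le\ \big(108\,\gamma N\sqrt k\big)^{4k}.
\end{equation}

\subsection{The run time}

The algorithm stores $p$, $P_V$, $\vr$ and $\vf=P_V\vs^{(p)}$. It does not store $\vs^{(p)}$. The entries of $P_V$ lie in $[-1,1]$ and have common denominator $D_V\le\Gamma^{2k}$. The vector $\vf$ has the same denominator, and $\|\vf\|\le K\Gamma^k$ by~(\ref{eq:det}) and Lemma~\ref{lem:rounds}. The length of $\vr$ was bounded above, and its denominator divides the product of the at most $k+1$ values taken by $D_V$. So all the stored data have polynomial size.

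A basis of $V\cap\ZZ^k$, the integer kernel of $I-P_V$, can be computed in polynomial time~\cite[Ch.~5]{Sch86}. From it and $\vf$ we obtain $D_V$ and bases of $\Lambda(V,p)$ and its dual. After a cut we project $\vf$ onto the new subspace. In a shift, $\vf'=2\vf+P_V\vc_{p-1}$, which requires one bit of each number.

Only Step~2 of a jump remains. If $\vs$ is written in binary, we try every $q$. If it is given by circuits, let $W$ be the least integer with $2^{W-1}>3KD_V$. For $0\le i<p$, reduce each entry of the integer vector $D_VP_V\vs^{(i)}$ modulo $2^W$ to the range $[-2^{W-1},2^{W-1})$. Divide the result by $D_V$ and call it $\vg_i$. This vector has two properties.
\begin{itemize}
\item It can be computed from $i$ in polynomial time. Indeed, $D_VP_V$ is an integer matrix, and $\vs^{(i)}\bmod2^W$ consists of bits $i,\ldots,i+W-1$ of the numbers.
\item If $\|P_V\vs^{(i)}\|\le3K$, then $\vg_i=P_V\vs^{(i)}$.
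\end{itemize}
By the choice of $q$ and Lemma~\ref{lem:round}, the second property applies to every $i$ with $q\le i<p$. Hence $q$ is the largest $i<p$ with $\|\vg_i\|>K$, or $0$ if there is none, and $\vf'=\vg_q$. Whether a given interval contains an $i$ with $\|\vg_i\|>K$ is an NP question. So $q$ is found by binary search with $O(\log B)$ queries.

\smallskip\noindent
{\em Proof of Theorem~\ref{thm:reduce}:}
Run Algorithm~2 with $\gamma=1$ for (a), and with $\gamma=2^{O(k\log\log k/\log k)}$ for (b). The output is correct by Lemma~\ref{lem:correct} and has the stated length by~(\ref{eq:size}). There are polynomially many rounds by Lemma~\ref{lem:rounds}, and each takes polynomial time, with the oracle needed only in (a). \qed

\begin{remark}
For $N\ge k\ge3$, the length in (a) is optimal up to a constant factor. So is the length in (b) for $N\ge2^k$. To see this, let $s_i=N^{i-1}$. Every $N$-equivalent integer vector has $s_1'\ge1$ and $s_{i+1}'>(N-1)s_i'$. Hence $s_k'$ has at least $(k-1)\log(N-1)$ bits.
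\end{remark}

\section{Some concrete consequences}
\label{sec:concrete}

\paragraph*{Knapsack, bin packing and TSP}
We consider the usual decision versions, in which all sizes, profits, distances and the bounds on their sums are long numbers.

\begin{theorem}
\label{thm:linear}
The long version of every linear problem is in $\Delta_2^p$. Long knapsack, long bin packing and long TSP are $\Delta_2^p$-complete.
\end{theorem}
\begin{proof}
Compute $N$ from $w$ and apply Theorem~\ref{thm:reduce}(a). The algorithm $\cM$ has the same runs on $(w,\vs)$ and on $(w,\vs')$. Since $\vs'$ is written in binary, one more NP query decides whether one of them accepts.

The hardness is the folklore observation that comparing two long numbers is $\Delta_2^p$-hard. Given a formula $\varphi$, let $t_0$ and $t_1$ be the sums of $2^{\num(\va)}$ over its satisfying assignments $\va$ that end in $0$ and in $1$, respectively. Then $4t_0+2\le4t_1+1$ iff $t_0<t_1$, that is, iff $\varphi$ is satisfiable and its largest satisfying assignment ends in $1$. Circuits for both sides are easily built from $\varphi$.

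For knapsack and bin packing, take one item of size $4t_0+2$ and one container of capacity $4t_1+1$. In knapsack, the profit of the item and the required profit are $1$. For TSP, take three cities with distances $4t_0+2$, $0$ and $0$, and the bound $4t_1+1$.
\end{proof}

Subset-sum and knapsack reduce to each other when their inputs are written out. By Theorems~\ref{thm:exact} and~\ref{thm:linear}, their long versions do so iff $\Theta_2^p=\Delta_2^p$.

\paragraph*{Systems of constraints}
A {\em long system} has explicitly listed 0/1 unknowns $x_1,\ldots,x_k$. Each of its rows compares
\[
a_0+\sum_{i=1}^ka_ix_i\qquad\text{with}\qquad a_0'+\sum_{i=1}^ka_i'x_i,
\]
where the coefficients are long numbers. The rows are either listed one by one or given {\em succinctly}. In the latter case they are indexed by the strings in $\Sigma^m$, and the $2k+2$ circuits take the index as an additional input.

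\begin{theorem}
\label{thm:systems}
The solvability of long systems is
\begin{itemize}
\item[(a)] $\Theta_2^p$-complete for equations, listed or succinct;
\item[(b)] $\Delta_2^p$-complete for listed inequalities;
\item[(c)] $\Sigma_3^p$-complete for succinct inequalities.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Each side of a row is less than $2^{B+k}$. Let $F$ be the least power of two with $F\ge B+k$, and use the rows as digits in base $2^F$. This turns the system into a single equation with $2k+2$ long coefficients. Both bounds follow from Theorem~\ref{thm:exact}.

(b) This is a linear problem, and it includes the comparison of two long numbers.

(c) By Theorem~\ref{thm:linear}, whether a given assignment satisfies a given row is in $\Delta_2^p\subseteq\Pi_2^p$. Asking for an assignment that satisfies all rows is therefore in $\Sigma_3^p$.

For the hardness, consider a sentence $\exists\va\,\forall\vb\,\exists\vc\ \varphi(\va,\vb,\vc)$ with $\va\in\Sigma^k$. Let $T_{\va,\vb}=\sum_{\vc}\varphi(\va,\vb,\vc)2^{\num(\vc)}$, and let $A$ be the set of coordinates at which $\va$ is $1$. Take as row $(\va,\vb)$ the inequality
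\[
1+\sum_{i\in A}x_i\ \le\ \big(2^kT_{\va,\vb}+|A|\big)+\sum_{i\notin A}x_i.
\]
Since $|A|<2^k$, the bits of its coefficients can be computed in polynomial time. The row is violated iff $(x_1,\ldots,x_k)=\va$ and $T_{\va,\vb}=0$. So the system is solvable iff the sentence is true.
\end{proof}

\paragraph*{Unbounded multiplicities}
The upper bounds in Theorems~\ref{thm:exact} and~\ref{thm:linear} allow an item to be used many times, provided that the multiplicities have polynomially many bits. Some such proviso is necessary. Take the single item $3$, with no bound on its multiplicity, and the long target $\sum_{\va}\varphi(\va)4^{\num(\va)}$. This instance is solvable iff the number of satisfying assignments of $\varphi$ is divisible by $3$. Since $\mathrm{PH}\subseteq\mathrm{BP}\cdot\mathrm{Mod}_3\mathrm{P}$~\cite{TO92}, long unbounded subset-sum is outside the polynomial hierarchy unless the hierarchy collapses.

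\paragraph*{Kernels for the standard representation}
Finally, we return to numbers written in binary.

\begin{corollary}
An instance of subset-sum or knapsack with $k\ge3$ items can be transformed in deterministic polynomial time into one of total size $O(k^3\log\log k/\log k)$ bits that has the same solutions.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:reduce}(b), with $N=k+1$, to the vector formed by the $k$ sizes and the target or capacity. Comparing a subset sum with the last entry is a test, so its outcome is preserved. The unit vectors are tests too, so positive entries stay positive. For knapsack, do the same with the profits and the required profit.
\end{proof}

\begin{thebibliography}{99}

\bibitem{GW83}
H.~Galperin and A.~Wigderson, ``Succinct representations of graphs,'' \emph{Inf. Control}, vol.~56, 1983.

\bibitem{PY86}
C.~Papadimitriou and M.~Yannakakis, ``A note on succinct representations of graphs,'' \emph{Inf. Control}, vol.~71, 1986.

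\bibitem{CHLT22}
F.-H. Chen, S.-C. Huang, Y.-C. Lu, and T.~Tan, ``Reducing NEXP-complete problems to DQBF,'' in \emph{FMCAD}, 2022. arXiv:2208.06014.

\bibitem{FT23}
L.-H. Fung and T.~Tan, ``On the complexity of $k$-DQBF,'' in \emph{SAT}, 2023.

\bibitem{CFJST25}
C.~Cheng, L.-H. Fung, J.-H.~R. Jiang, F.~Slivovsky, and T.~Tan, ``Fine-grained complexity analysis of dependency quantified Boolean formulas,'' in \emph{SAT}, 2025.

\bibitem{FT87}
A.~Frank and \'E.~Tardos, ``An application of simultaneous diophantine approximation in combinatorial optimization,'' \emph{Combinatorica}, vol.~7, 1987.

\bibitem{EHKKLO23}
F.~Eisenbrand, C.~Hunkenschr\"oder, K.-M. Klein, M.~Kouteck\'y, A.~Levin, and S.~Onn, ``Reducibility bounds of objective functions over the integers,'' \emph{Oper. Res. Lett.}, vol.~51, 2023.

\bibitem{LLL82}
A.~K. Lenstra, H.~W. Lenstra, and L.~Lov\'asz, ``Factoring polynomials with rational coefficients,'' \emph{Math. Ann.}, vol.~261, 1982.

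\bibitem{EKMR17}
M.~Etscheid, S.~Kratsch, M.~Mnich, and H.~R\"oglin, ``Polynomial kernels for weighted problems,'' \emph{J. Comput. Syst. Sci.}, vol.~84, 2017.

\bibitem{HN10}
D.~Harnik and M.~Naor, ``On the compressibility of NP instances and cryptographic applications,'' \emph{SIAM J. Comput.}, vol.~39, 2010.

\bibitem{ES06}
F.~Eisenbrand and G.~Shmonin, ``Carath\'eodory bounds for integer cones,'' \emph{Oper. Res. Lett.}, vol.~34, 2006.

\bibitem{BCK20}
C.~Bessiere, C.~Carbonnel, and G.~Katsirelos, ``Chain length and CSPs learnable with few queries,'' in \emph{AAAI}, 2020.

\bibitem{Hem89}
L.~Hemachandra, ``The strong exponential hierarchy collapses,'' \emph{J. Comput. Syst. Sci.}, vol.~39, 1989.

\bibitem{Bel04}
K.~Belabas, ``A relative van Hoeij algorithm over number fields,'' \emph{J. Symb. Comput.}, vol.~37, 2004.

\bibitem{vHN12}
M.~van Hoeij and A.~Novocin, ``Gradual sub-lattice reduction and a new complexity for factoring polynomials,'' \emph{Algorithmica}, vol.~63, 2012.

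\bibitem{HJLS89}
J.~H{\aa}stad, B.~Just, J.~Lagarias, and C.-P. Schnorr, ``Polynomial time algorithms for finding integer relations among real numbers,'' \emph{SIAM J. Comput.}, vol.~18, 1989.

\bibitem{GHR92}
M.~Goldmann, J.~H{\aa}stad, and A.~Razborov, ``Majority gates vs.\ general weighted threshold gates,'' \emph{Comput. Complexity}, vol.~2, 1992.

\bibitem{Wag87}
K.~Wagner, ``More complicated questions about maxima and minima, and some closures of NP,'' \emph{Theor. Comput. Sci.}, vol.~51, 1987.

\bibitem{BH91}
S.~Buss and L.~Hay, ``On truth-table reducibility to SAT,'' \emph{Inf. Comput.}, vol.~91, 1991.

\bibitem{Kre88}
M.~Krentel, ``The complexity of optimization problems,'' \emph{J. Comput. Syst. Sci.}, vol.~36, 1988.

\bibitem{Mar03}
J.~Martinet, \emph{Perfect Lattices in Euclidean Spaces}. Springer, 2003.

\bibitem{GN08}
N.~Gama and P.~Nguyen, ``Finding short lattice vectors within Mordell's inequality,'' in \emph{STOC}, 2008.

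\bibitem{MV13}
D.~Micciancio and P.~Voulgaris, ``A deterministic single exponential time algorithm for most lattice problems based on Voronoi cell computations,'' \emph{SIAM J. Comput.}, vol.~42, 2013.

\bibitem{Sch86}
A.~Schrijver, \emph{Theory of Linear and Integer Programming}. Wiley, 1986.

\bibitem{TO92}
S.~Toda and M.~Ogiwara, ``Counting classes are at least as hard as the polynomial-time hierarchy,'' \emph{SIAM J. Comput.}, vol.~21, 1992.

\end{thebibliography}

\end{document}
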